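\documentclass[12pt]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{cite}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\lgame}{\mathcal{L}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\score}{\mathrm{Score}}
\newcommand{\acc}{\mathrm{Acc}}
\newcommand{\occ}{\mathrm{Occ}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\topo}{\mathrm{top}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\entries}{\mathit{En}}
\newcommand{\exptime}{\textsc{ExpTime}}

\title{Tight Quantitative Reductions for Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a quantitative Muller game, Player~$0$ minimizes the highest McNaughton score reached by her opponent.
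Weinert solves such games with $n$ vertices in time $\bigo((n!)^3)$ by a quantitative reduction to vertex-ranked safety games, and the best known bound on the size of the underlying memory structure is $\bigo(2^n(n!)^2)$.
We give a reduction with at most $4^n n!$ memory states, so that optimal strategies can be computed in time $(n!)^{1+o(1)}$.

We then show that the exponent one cannot be lowered for memory, and that it cannot be lowered for time unless the Strong Exponential Time Hypothesis fails.
Deterministic time $(n!)^{\Omega(1)}$ is necessary without any hypothesis.
If the winning sets of Player~$1$ are listed explicitly, the threshold problem is \exptime-complete for each of the bounds zero and one, whereas it is known to be solvable in polynomial time for all larger bounds.
All lower bounds hold in arenas in which Player~$0$ owns a single vertex.
\end{abstract}

\section{Introduction}
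\label{sec:introduction}

Quantitative games make it possible to ask how well a specification can be satisfied, in addition to whether it can be satisfied.
Weinert~\cite{Weinert} proposed to answer such questions by quantitative reductions, which translate a game into a simpler one while preserving the costs of plays up to some bound.
His two applications of this technique are reductions of request-response games with costs and of quantitative Muller games to vertex-ranked games.
In this work, we improve the result on Muller games and prove matching lower bounds.

A play of a Muller game is won by Player~$1$ if the set of vertices it visits infinitely often belongs to a given family $\fam_1$.
McNaughton~\cite{McNaughton} measured the progress towards such an outcome by scores.
The score of a set counts how many times the play has run through the whole set since it was last outside of it.
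In the quantitative game, the cost of a play is the highest score ever attained by a member of $\fam_1$.
Fearnley and Zimmermann~\cite{FZ} proved that Player~$0$ can ensure cost at most two whenever she wins the Muller game.
Hence, for $b \geq 2$, asking whether she can ensure cost at most $b$ is the same as asking who wins.
This can be decided in time $2^{\bigo(n)}$ for games with $n$ vertices~\cite{LKX}, and in polynomial time if $\fam_1$ is listed explicitly~\cite{Horn,LKTX}.

In order to play optimally, one also has to handle the bounds zero and one.
To the best of our knowledge, the only known method is to track the scores in a safety game, following Neider, Rabinovich, and Zimmermann~\cite{NRZ}.
Weinert~\cite{Weinert} turns their construction into a quantitative reduction with $(n!)^3$ memory states and states a running time of $\bigo((n!)^3)$.
The count in~\cite{NRZ} in fact yields the better bound $\bigo(2^n (n!)^2)$, which we take as our point of comparison.
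The abstract of~\cite{Weinert} also announces \exptime-completeness of quantitative Muller games, but that work contains no lower bound for them.

Known lower bounds for qualitative games do not settle these questions.
Dziembowski, Jurdzi{\'n}ski, and Walukiewicz~\cite{DJW} construct Muller games with $\bigo(k)$ vertices that require $k!$ memory states, which leaves the exponent of $n!$ open.
Under the Exponential Time Hypothesis, Muller games with $k$ colors cannot be solved in time $2^{o(k \log k)} n^{\bigo(1)}$~\cite{Calude,Casares}.
Such a bound fails, however, in terms of the number of vertices, as witnessed by the algorithm of~\cite{LKX}.

\paragraph*{Contributions}
First, we show that the accumulators, which record the progress of each set towards its next score, are far from independent.
Once the order of the latest visits to the vertices is fixed, all accumulators and scores up to two are described by a single lattice path.
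This yields a quantitative reduction with at most $4^n n!$ memory states and an algorithm running in time $(n!)^{1+o(1)}$.

Second, we show that the order of the latest visits can serve as the storage of an alternating machine, with a capacity of $(1-o(1))\log n!$ bits.
We obtain the lower bounds in Table~\ref{tab:contributions} for each of the bounds zero and one, as well as \exptime-completeness if $\fam_1$ is given as a list.
A gap between winning and playing optimally is known for parity games with costs~\cite{WZ}, subject to complexity-theoretic assumptions.
For Muller games, our results establish such a gap unconditionally.

\begin{table}
\centering\footnotesize
\begin{tabular}{l@{\qquad}c@{\qquad}c}\toprule
 & Time & Memory \\ \midrule
Weinert~\cite{Weinert} & $\bigo((n!)^3)$ & $\bigo((n!)^3)$ \\
Using the count of~\cite{NRZ} & $2^n (n!)^2 n^{\bigo(1)}$ & $\bigo(2^n (n!)^2)$ \\ \midrule
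New upper bound & $4^n n!\, n^{\bigo(1)}$ & $4^n n!$ \\
New lower bound, unconditional & $(n!)^{\Omega(1)}$ & $(n - \bigo(\log n))!$ \\
New lower bound, assuming SETH & $(n!)^{1-\varepsilon}$ for all $\varepsilon > 0$ & \\ \bottomrule
\end{tabular}
\smallskip
\caption{Solving quantitative Muller games with $n$ vertices optimally. Time is deterministic, and SETH is the Strong Exponential Time Hypothesis. The last column applies both to optimal strategies and to quantitative reductions to vertex-ranked $\sup$-safety games.}
\label{tab:contributions}
\end{table}

\paragraph*{Structure of this work}
Section~\ref{sec:preliminaries} collects definitions and earlier results.
We construct the reduction in Section~\ref{sec:reduction}.
In Section~\ref{sec:list-games}, we introduce list games and embed them into quantitative Muller games.
Section~\ref{sec:applications} applies this embedding to obtain the lower bounds on memory and time.

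\section{Preliminaries}
\label{sec:preliminaries}

We largely use the notation of~\cite{Weinert}.
Let $\nats_\infty = \nats \cup \set{\infty}$.
Logarithms are binary, and $\occ(x)$ is the set of letters of a word $x$.

An \emph{arena} $\arena = (V, V_0, V_1, E, v_I)$ is a finite directed graph without dead ends, with an initial vertex $v_I$ and a partition of the vertices between Player~$0$ (she) and Player~$1$ (he).
A \emph{play} is an infinite path starting in $v_I$.
A \emph{strategy} for Player~$0$ selects a successor after every play prefix ending in $V_0$, and a play is \emph{consistent} with it if it follows these selections.
A \emph{memory structure} $\mem = (M, m_I, \mathrm{Upd})$ has a finite set of states, an initial state, and an update function $\mathrm{Upd}\colon M \times V \to M$.
It extends a play $\rho = v_0v_1\cdots$ to the play $\ext(\rho) = (v_0,m_0)(v_1,m_1)\cdots$ of the product arena $\arena \times \mem$, where $m_0 = m_I$ and $m_{j+1} = \mathrm{Upd}(m_j, v_{j+1})$.
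A strategy is \emph{implemented} by $\mem$ if its choice after $v_0 \cdots v_j$ depends only on $(v_j, m_j)$.

\subsection{Quantitative Games and Reductions}

A \emph{quantitative game} $\game = (\arena, \cost)$ assigns a cost in $\nats_\infty$ to each play.
The cost of a strategy for Player~$0$ is the supremum of the costs of the plays consistent with it.
The \emph{optimal cost} of $\game$ is the least cost of such a strategy, and the \emph{$b$-threshold problem} asks whether it is at most $b$.

Let $b \in \nats$ and let $f\colon \nats_\infty \to \nats_\infty$ satisfy $f(0) < \cdots < f(b)$ as well as $f(b') \geq f(b)$ for all $b' \geq b$.
The game $\game$ is \emph{$b$-reducible} to $\game' = (\arena \times \mem, \cost')$, written $\game \leq^b_{\mem,f} \game'$, if every play $\rho$ satisfies
\[
\cost'(\ext(\rho)) = f(\cost(\rho)) \text{ if } \cost(\rho) < b, \qquad \cost'(\ext(\rho)) \geq f(b) \text{ otherwise.}
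\]
We omit $f$ if it is the identity on $\set{0,\dots,b}$.

A \emph{vertex-ranked $\sup$-game} is given by an arena, a qualitative winning condition, and a rank in $\nats$ for each vertex.
A play that satisfies the condition costs the highest rank it visits, and all other plays cost $\infty$.
We consider parity conditions and safety conditions, the latter of which forbid visits to a set of unsafe vertices.

\begin{proposition}[cf.~\cite{Weinert}]
\label{prop:transfer}
Let $\game \leq^b_{\mem,f} \game'$, where $\game'$ is a vertex-ranked $\sup$-game with a safety or parity condition, and let $b' < b$.
Player~$0$ has a strategy of cost at most $b'$ in $\game$ if and only if she has one of cost at most $f(b')$ in $\game'$.
In this case, she has such a strategy in $\game$ that is implemented by $\mem$.
\end{proposition}

\begin{proof}
Plays, and hence strategies, of the two games correspond via $\ext$, and $\cost(\rho) \leq b'$ is equivalent to $\cost'(\ext(\rho)) \leq f(b')$.
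As $f(b')$ is finite, ensuring the latter means winning the qualitative game after deleting all vertices from which Player~$1$ can force a rank above $f(b')$.
Positional strategies suffice for this~\cite{EJ}, and a positional strategy in $\arena \times \mem$ corresponds to a strategy implemented by $\mem$.
\qed
\end{proof}

\subsection{Quantitative Muller Games}

Let $\emptyset \neq F \subseteq V$.
The \emph{accumulator} and the \emph{score} of $F$ are $\emptyset$ and $0$ on the empty word, and
\[
(\acc_F(\pi v), \score_F(\pi v)) =
\begin{cases}
(\emptyset, 0) & \text{if } v \notin F,\\
(\emptyset, \score_F(\pi)+1) & \text{if } v \in F \text{ and } \acc_F(\pi) = F \setminus \set{v},\\
(\acc_F(\pi) \cup \set{v}, \score_F(\pi)) & \text{otherwise.}
\end{cases}
\]
This recursion greedily cuts the longest suffix over $F$ into factors that contain all of $F$.
Thus, $\score_F(\pi) \geq k$ if and only if $\pi$ has a suffix $x_1 \cdots x_k$ with $\occ(x_j) = F$ for all $j$, which is the definition used in~\cite{FZ}.

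A \emph{quantitative Muller game} consists of an arena and a family $\fam_1$ of nonempty sets of vertices.
The cost of a play is the supremum of $\score_F(\pi)$ over all its prefixes $\pi$ and all $F \in \fam_1$.
In the corresponding qualitative game, Player~$0$ wins a play if the set of vertices visited infinitely often is not in $\fam_1$.
The score of that set is unbounded, so every strategy of finite cost wins the qualitative game.

\begin{proposition}[\cite{FZ}]
\label{prop:cap}
If Player~$0$ wins the qualitative Muller game, then she has a strategy of cost at most two.
Hence, the optimal cost is $0$, $1$, $2$, or $\infty$.
\end{proposition}

We consider two encodings of $\fam_1$.
The \emph{list encoding} enumerates its members, and the \emph{table encoding} has one bit for each subset of $V$.
For $|V| = n$, either is converted into the other in time $2^n n^{\bigo(1)}$.
Algorithms are deterministic and run on random access machines with logarithmic cost.

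\section{A Smaller Quantitative Reduction}
\label{sec:reduction}

The goal of this section is the following upper bound.

\begin{theorem}
\label{thm:upper}
Let $\game$ be a quantitative Muller game with $n$ vertices.
There are a memory structure $\mem$ with at most $4^n n!$ states and a vertex-ranked $\sup$-safety game $\game'$ with $\game \leq^3_\mem \game'$.
In either encoding, the optimal cost of $\game$ and an optimal strategy for Player~$0$ implemented by $\mem$ can be computed in time $4^n n!\, n^{\bigo(1)}$.
\end{theorem}

Like Neider et al.~\cite{NRZ}, we describe scores relative to the latest appearance record~\cite{GH}.
Let $\pi \in V^+$ and let $u_1, \dots, u_k$ be the vertices of $\pi$, ordered by their last occurrences with the most recent one first.
Put $L_j = \set{u_1, \dots, u_j}$ for $0 \leq j \leq k$.
These are exactly the sets $\occ(x)$ for suffixes $x$ of $\pi$.
Hence, as observed in~\cite{NRZ}, the sets of positive score are $L_1, \dots, L_k$, and $\acc_{L_j}(\pi) = L_{a_j}$ for some $a_j < j$.
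With $s_j = \min\set{\score_{L_j}(\pi), 2}$, we call $(u_j, a_j, s_j)_{1 \leq j \leq k}$ the \emph{record} of $\pi$.

Treating the $a_j$ as independent accounts for the second factorial in the bound of~\cite{NRZ}.
In order to remove it, we examine how records evolve.

\begin{lemma}
\label{lem:update}
Let $(u_j,a_j,s_j)_{j \leq k}$ be the record of $\pi$ and let $v \in V$.
Let $h$ be the index with $u_h = v$, or $h = k+1$ if there is none.
In the record of $\pi v$, the vertex $v$ comes first, the other vertices keep their order, and the numbers $a'_j, s'_j$ are as follows.
\begin{description}
\item[(U1)] If $j < h$ or $h = k+1$, then $a'_j = 0$ and $s'_j = 1$.
\item[(U2)] If $j = h \leq k$ and $a_h = h-1$, then the score of $L_h$ increases, $a'_j = 0$, and $s'_j = 2$.
\item[(U3)] Otherwise, the score of $L_j$ is unchanged and $s'_j = s_j$. Moreover, $a'_j = a_j + 1$ if $a_j < h$, and $a'_j = a_j$ if $a_j \geq h$.
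\end{description}
\end{lemma}

\begin{proof}
The sets associated with $\pi v$ are $L'_j = L_{j-1} \cup \set{v}$ for $1 \leq j \leq h$ and $L'_j = L_j$ for $h \leq j \leq k$.
In case (U1), the longest suffix of $\pi$ over $L'_j$ does not contain $v$.
This is clear if $h = k+1$, and for $j < h \leq k$ it holds because $u_j \notin L'_j$ occurs after the last $v$.
So the score of $L'_j$ has just risen from zero to one.

Now let $h \leq j \leq k$.
The score of $L_j$ increases if and only if $L_{a_j} = L_j \setminus \set{v}$, i.e., if $h = j$ and $a_j = j-1$.
Otherwise, the new accumulator is $L_{a_j} \cup \set{v}$, which is $L'_{a_j+1}$ if $a_j < h$ and $L'_{a_j}$ if $a_j \geq h$.
\qed
\end{proof}

Consider a sequence $(u_j,a_j,s_j)_{1 \leq j \leq k}$ with $k \geq 1$, distinct vertices $u_j$, $0 \leq a_j < j$, and $s_j \in \set{1,2}$.
We call it \emph{regular} if
\begin{description}
\item[(R1)] $a_1 \leq a_2 \leq \cdots \leq a_k$, and
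\item[(R2)] $s_j = 2$ implies $a_{j+1} = j$, for all $j < k$.
\end{description}

\begin{lemma}
\label{lem:regular}
The update rules of Lemma~\ref{lem:update} preserve regularity.
There are fewer than $4^n n!$ regular sequences over $n$ vertices.
\end{lemma}

\begin{proof}
The rules preserve $a_j < j$, since $a_j = j-1 < h \leq j$ only occurs in case (U2).
The indices treated by (U1) and (U2) form an initial segment and receive the value zero.
All other $a_j$ are transformed by the same nondecreasing function.
This gives (R1).

For (R2), let $s'_j = 2$, where $j$ is not the last index.
Then $h \leq j < k$, so $j+1$ is treated by (U3).
If $s_j = 2$, then $a_{j+1} = j \geq h$, and thus $a'_{j+1} = j$.
If $s_j = 1$, then (U2) applies to $j$, so $h = j$ and $a_j = j-1$.
Now (R1) yields $a_{j+1} \in \set{j-1,j}$, and (U3) maps both values to $j$.

To count the regular sequences, fix $u_1, \dots, u_k$.
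We use the standard encoding of monotone sequences by Dyck paths.
Take the path from height zero with $k$ up-steps and $k$ down-steps in which the $j$-th up-step is preceded by exactly $a_j$ down-steps.
It exists by (R1), and it never drops below zero because $a_j < j$.
If $s_j = 2$, then the path is at height zero after $2j$ steps, either by (R2) or since $j = k$.
For each such $j$, reflect the excursion that ends at this point in the horizontal axis.
The absolute heights of the resulting path determine the $a_j$, and its negative excursions determine the $s_j$.
Hence, there are at most $\binom{2k}{k} \leq 4^k/2$ choices for these numbers.
In total, the number of regular sequences is at most
\[
\sum_{k=1}^n \frac{n!}{(n-k)!} \cdot \frac{4^k}{2}
\leq \frac{4^n n!}{2} \sum_{i \geq 0} \frac{4^{-i}}{i!}
= \frac{e^{1/4}}{2}\, 4^n n! < 4^n n! \enspace ,
\]
as claimed.
\qed
\end{proof}

It remains to use the regular sequences as memory states, ranking them as in~\cite{Weinert}.

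\begin{proof}[of Theorem~\ref{thm:upper}]
The states of $\mem$ are the regular sequences and an absorbing state $\bot$.
The initial state is the record $(v_I,0,1)$.
Updates follow Lemma~\ref{lem:update}, except that we move to $\bot$ if (U2) applies with $L_h \in \fam_1$ and $s_h = 2$.
By Lemma~\ref{lem:regular}, this is well-defined and $\mem$ has at most $4^n n!$ states.
By induction, the memory enters $\bot$ exactly when a member of $\fam_1$ first reaches score three, and until then it holds the record of the play prefix.

In $\arena \times \mem$, the vertices with memory state $\bot$ are unsafe and have rank three.
Every other vertex has rank $\max\set{s_j \mid L_j \in \fam_1}$, where $\max \emptyset = 0$.
If $\cost(\rho) \leq 2$, then $\ext(\rho)$ is safe and its highest rank is $\cost(\rho)$.
Otherwise, $\ext(\rho)$ has infinite cost.
Thus, the resulting game $\game'$ satisfies $\game \leq^3_\mem \game'$.

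The game $\game'$ can be constructed in time $4^n n!\, n^{\bigo(1)}$.
By Propositions~\ref{prop:transfer} and~\ref{prop:cap}, it suffices to solve it for the bounds $0$, $1$, and $2$.
Each of these tasks is a safety game, for which the winner and a positional winning strategy are found in nearly linear time.
If Player~$0$ loses all three, then every strategy has cost $\infty$ and is optimal.
\qed
\end{proof}

\section{List Games}
\label{sec:list-games}

The remaining factorial stems from the order of the latest visits.
To prove that it is unavoidable, we introduce games in which the players manipulate such an order directly.

A \emph{list game} $\lgame$ has a finite nonempty set $D$ of \emph{items}, an initial list containing each item once, and a finite set $Q$ of states with an initial state $q_I$.
Each state $q$ has a label $\lambda(q) \subseteq D$ with at most one element and two successor sets $\delta(q,0), \delta(q,1) \subseteq Q$.
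A bit $c$ is \emph{available} at $q$ if $\delta(q,c) \neq \emptyset$, and $(q,c,q')$ is a \emph{transition} if $q' \in \delta(q,c)$.
Some states are \emph{tests}.
A test has an empty label, has no available bit, and carries a pair $(x,y)$ of distinct items.

A play starts by entering $q_I$.
Whenever a state $q$ is entered, the item in $\lambda(q)$, if any, is moved to the front of the list.
If $q$ is a test $(x,y)$, the play ends; Player~$1$ wins if $x$ precedes $y$ in the list, and Player~$0$ wins otherwise.
At any other state, Player~$0$ picks an available bit $c$, losing if there is none, and Player~$1$ picks the next state from $\delta(q,c)$.
Infinite plays are won by Player~$0$.

The main result of this section is that each item costs a single vertex of a Muller game, while all states together cost only logarithmically many.

\begin{theorem}
\label{thm:embedding}
Let $b \in \set{0,1}$.
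Given a list game $\lgame$ with $N$ items and state set $Q$, one can construct in polynomial time a quantitative Muller game $\game_b$ in list encoding with $N + \bigo(\log(N + |Q|))$ vertices, such that Player~$0$ wins $\lgame$ if and only if she has a strategy of cost at most $b$ in $\game_b$.
Player~$0$ owns a single vertex of $\game_b$, and the optimal cost of $\game_b$ is at most $b+1$.
\end{theorem}

The difficulty lies in the case $b = 1$.
To punish a wrong move, Player~$1$ must be able to run through a set of vertices a second time.
The edges that allow him to do so also allow him to corrupt the simulation.
We therefore let him move almost freely and provide Player~$0$ with alarms, which she can safely raise only after he has cheated.

We first express both bounds as a restriction on the moves of Player~$0$ (Section~\ref{sec:blocking}).
Then we encode the list game (Section~\ref{sec:encoding}) and verify the encoding (Section~\ref{sec:correctness}).

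\subsection{Blocking Moves of Player~$0$}
\label{sec:blocking}

A \emph{hub arena} has the vertex set $\set{p} \uplus O \uplus K$, where $O$ is a linearly ordered set of \emph{options} and $v_I \in K$.
Player~$0$ owns only the hub $p$.
There are edges
\begin{itemize}
\item from $p$ to every option,
\item from each option $o$ to every option $o' \leq o$ and to every vertex of $K$, and
\item from each vertex of $K$ to every vertex of $K$ and to $p$.
\end{itemize}
Thus, between two consecutive visits to $p$, a play traverses a nonempty nonincreasing sequence of options and then a nonempty word over $K$.

Let $\fam$ be a family of sets, each of which contains $p$, some option, and some vertex of $K$.
We write $\topo(F)$ for the greatest option in $F$.
An option $o$ is \emph{blocked} after a play prefix $\pi$ ending in $p$ if there are a set $F \in \fam$ with $\topo(F) = o$ and a suffix $u$ of $\pi$ with $\occ(uo) = F$.
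We then say that $F$ blocks $o$ with \emph{witness} $u$.
Since $F$ meets $K$, a witness always includes the last two positions of $\pi$.
A strategy for Player~$0$ is \emph{cautious} if no play consistent with it moves from $p$ to a blocked option.

We derive two quantitative Muller games.
The game $\game_1$ consists of the hub arena and $\fam_1 = \fam$.
For $\game_0$, we add for each option $o$ a vertex $\hat o$ of Player~$1$ with the edges $(o,\hat o)$ and $(\hat o,\hat o)$, and we let $\fam_1$ consist of the sets $F \cup \set{\hat o}$ with $F \in \fam$ and $o = \topo(F)$.
As no play returns to $p$ from a new vertex, we may identify the strategies of Player~$0$ in both games.

The next proof uses a self-loop to make one move of Player~$0$ count twice.
This device also appears in the three-vertex example of Fearnley and Zimmermann~\cite{FZ} showing that score two can be unavoidable.

\begin{lemma}
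\label{lem:blocking}
Let $b \in \set{0,1}$.
A strategy for Player~$0$ has cost at most $b$ in $\game_b$ if and only if it is cautious.
\end{lemma}

\begin{proof}
Suppose that she moves to an option $o$ that is blocked by $F$ with witness $u$.
In $\game_0$, Player~$1$ moves to $\hat o$, so that $F \cup \set{\hat o}$ has score one.
In $\game_1$, he takes the self-loop at $o$, visits the other options of $F$ in decreasing order, then the vertices of $F \cap K$, and finally $p$.
He thereby appends to $uo$ a second word with letter set $F$, and $F$ reaches score two.

Conversely, consider a play of cost greater than $b$.
We claim that it has an infix $x$ with $\occ(x) = F \in \fam$ that ends in $o = \topo(F)$.
For $b = 0$, take an infix with letter set $F \cup \set{\hat o} \in \fam_1$ and cut it before the first $\hat o$.
For $b = 1$, take an infix $x_1x_2$ with $\occ(x_1) = \occ(x_2) = F$ and cut it after an occurrence of $o$ in $x_2$.

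Write $x = u o^r$ with $r$ maximal.
The word $u$ is nonempty, as $p \in F$.
Its last vertex is a predecessor of $o$ in $F \setminus \set{o}$, and $p$ is the only such vertex, since $o = \topo(F)$.
As $\occ(uo) = F$, Player~$0$ has moved to a blocked option.
\qed
\end{proof}

\subsection{Encoding List Games in Hub Arenas}
\label{sec:encoding}

A state of a list game is \emph{forced} if it has exactly one outgoing transition.
We call a list game \emph{normal} if it has the following properties.
\begin{description}
\item[(N1)] Each state $q$ has a \emph{phase} $\varphi(q) \in \set{0,1}$, and each transition changes the phase. States with nonempty label have phase $0$, while $q_I$ and all tests have phase $1$.
\item[(N2)] The state $q_I$ is not a test and has no incoming transition. Every play moves each item at least once before it reaches a test.
\item[(N3)] Each test $(x,y)$ has a path of forced states, its \emph{sweep}, which every play ending in the test traverses immediately before. The sweep moves exactly the items in $D \setminus \set{x,y}$. For all $i,c \in \set{0,1}$, it contains a designated state of phase $i$ whose available bit is $c$. Sweeps are pairwise disjoint and do not contain $q_I$.
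\end{description}

Every list game can be made normal in polynomial time by inserting forced states.
Add a new initial state, followed by a path that moves the items of the initial list from last to first and leads to the old initial state.
In front of each test $(x,y)$, insert a path that begins with three unlabeled states and then moves the items in $D \setminus \set{x,y}$.
This does not affect the relative order of $x$ and $y$.
Assign phase $1$ to the new initial state and the tests, and phase $0$ to all other states.
Then subdivide each transition between two states of phase $0$ by an unlabeled state of phase $1$.
The bits of the inserted states are arbitrary, so we can choose them to satisfy (N3).
None of these steps changes the winner.

Now fix a normal list game and let $\ell = \lceil \log |Q| \rceil + 1$.
Choose an injective map $\code\colon Q \to \set{0,1}^\ell$ such that, in each sweep and for each phase, the two designated states have complementary codes.
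This is possible, since there are at least $|Q|$ pairs of complementary words.
With $C_r = \set{r} \times \set{1,\dots,\ell} \times \set{0,1}$ for $r \in \set{0,1,2}$, we define
\[
K_0 = D \uplus C_0, \qquad K_1 = \set{v_I} \uplus C_1 \uplus C_2, \qquad K = K_0 \uplus K_1 \enspace .
\]
We represent $q_I$ by the set $W(q_I) = \set{v_I}$ and every other state $q$ by
\[
W(q) = \lambda(q) \cup \set{(r,j,\code(q)_j) \mid 1 \leq j \leq \ell} \enspace ,
\]
where $r = 2$ if $q$ is a test and $r = \varphi(q)$ otherwise.
For all states $q,q'$ we have
\begin{equation}
\label{eq:codes}
\emptyset \neq W(q) \subseteq K_{\varphi(q)}, \qquad \text{and} \qquad W(q) \subseteq W(q') \text{ implies } q = q' \enspace .
\end{equation}

There are nine options: four \emph{entries}, which form the set $\entries = \set{e_{i,c} \mid i,c \in \set{0,1}}$, four \emph{alarms} $\alpha_1,\alpha_2,\beta_1,\beta_2$, and a \emph{gate} $g$.
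We order them in any way such that the entries are the four smallest.
Moving to $e_{\varphi(q),c}$ stands for choosing the bit $c$ at $q$.
An entry is \emph{legal} at $q$ if it equals $e_{\varphi(q),c}$ for a bit $c$ available at $q$.
The family $\fam$ consists of the following sets.
\begin{description}
\item[(F1)] $W(q) \cup \set{p,e}$ for each state $q$ and each entry $e$ that is not legal at $q$.
\item[(F2)] $W(q') \cup \set{p,e_{\varphi(q),c},\alpha_j}$ for each transition $(q,c,q')$ and $j \in \set{1,2}$.
\item[(F3)] $W(q) \cup W(q') \cup \set{p,e_{\varphi(q),c},\beta_j}$ for each transition $(q,c,q')$ and $j \in \set{1,2}$.
\item[(F4)] $\set{v_I,p,o}$ for each alarm $o$.
\item[(F5)] $W(q) \cup \set{p,g}$ for each state $q$ that is not a test.
\item[(F6)] $T_q = W(q) \cup (D \setminus \set{y}) \cup C_0 \cup C_1 \cup \entries \cup \set{p,g}$ for each test $q$ with pair $(x,y)$.
\end{description}
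Intuitively, the alarms $\alpha_j$ check that Player~$1$ has written a single state, and the alarms $\beta_j$ check that this state is a successor of the previous one.
The gate evaluates tests.

\subsection{Correctness of the Encoding}
\label{sec:correctness}

A play prefix of the hub arena is \emph{faithful} if there is a play prefix $q_0c_0q_1 \cdots c_{r-1}q_r$ of $\lgame$, with $r \geq 0$ and $q_0 = q_I$, such that it has the form
\[
\pi_0\; z_0\, p\;\, w_1 z_1\, p\; \cdots\; w_r z_r\, p \enspace ,
\]
where $\pi_0$ is arbitrary, $z_0 = v_I$, and for $j \geq 1$ the word $w_j$ is a nonempty repetition of $e_{\varphi(q_{j-1}),c_{j-1}}$ and $\occ(z_j) = W(q_j)$.
We say that it \emph{represents} the prefix of $\lgame$ and \emph{ends in} $q_r$.
The represented prefix is unique, due to~\eqref{eq:codes} and since $z_0$ is the last occurrence of $v_I$.
Note that Player~$1$ may restart the simulation by moving to $v_I$ and then to $p$.

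We first show that, after a faithful prefix, Player~$0$ has exactly the choices she has in $\lgame$.

\begin{lemma}
\label{lem:faithful}
After a faithful prefix ending in $q$,
\begin{enumerate}
\item all alarms are blocked,
\item an entry is unblocked if and only if it is legal at $q$, and
\item the gate is unblocked if and only if $q$ is a test and Player~$0$ wins the represented play.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation from the definition, so $q = q_r$.

1) If $r = 0$, then (F4) blocks all alarms with witness $z_0p$.
If $r \geq 1$, then (F2) blocks the $\alpha_j$ with witness $w_rz_rp$, and (F3) blocks the $\beta_j$ with witness $z_{r-1}pw_rz_rp$.

2) Entries that are not legal are blocked by (F1) with witness $z_rp$.
Suppose that a legal entry $e$ is blocked, necessarily by a set $W(q') \cup \set{p,e}$ from (F1).
If $r = 0$, then the witness contains $v_I$, so $q' = q_I = q$.
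If $r \geq 1$, then the entry in $w_r$ has first index $1 - \varphi(q)$ and thus differs from $e$.
So the witness is a suffix of $z_rp$, which gives $W(q') \subseteq W(q)$ and again $q' = q$.
This contradicts the legality of $e$.

3) If $q$ is not a test, then (F5) blocks $g$ with witness $z_rp$.
So let $q$ be a test with pair $(x,y)$, which implies $r \geq 1$.
A witness for a set $W(q') \cup \set{p,g}$ from (F5) would contain no entry, so it would be a suffix of $z_rp$.
This would give $q' = q$, which is impossible.
A witness for a set $T_{q'}$ from (F6) contains an entry and hence all of $z_r$.
Then $W(q) \subseteq T_{q'} \cap C_2 = W(q')$, so $q' = q$.
Hence, only $T_q$ can block $g$.

By (N2), every item occurs after $z_0$.
Since each $z_j$ contains at most one item, the order of the last occurrences of the items is their order in the list of the represented play.
Let $u$ be the suffix following the last occurrence of $y$.
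As $q$ is the only test in the represented play, $\occ(u) \subseteq T_q$.
Thus, $T_q$ blocks $g$ if and only if $\occ(ug) = T_q$.

The sweep of $q$ does not move $y$.
Therefore, $u$ contains the words $z_j$ of all states of the sweep and the entries chosen at these states.
By (N3) and the choice of the codes, $u$ contains all of $\entries$, $C_0$, $C_1$, and $D \setminus \set{x,y}$.
It also contains $W(q)$ and $p$.
So $g$ is blocked if and only if $x$ occurs in $u$, i.e., if $x$ precedes $y$ in the list.
\qed
\end{proof}

Next, we show that Player~$0$ can raise an alarm as soon as the prefix ceases to be faithful, and that she can keep doing so until the simulation is restarted.

\begin{lemma}
\label{lem:unfaithful}
Let $\pi$ be a play prefix that ends in $p$ and is not faithful.
Assume the following: if Player~$0$ has moved in $\pi$ and her latest move led to an entry, then she made it after a faithful prefix ending in a state at which this entry is legal.
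Then some alarm is unblocked after $\pi$.
\end{lemma}

\begin{proof}
Pick $\alpha \in \set{\alpha_1,\alpha_2}$ and $\beta \in \set{\beta_1,\beta_2}$, both different from the target of her latest move, if there is one.
Towards a contradiction, suppose that they are blocked with witnesses $u_\alpha$ and $u_\beta$.
Since $\pi$ is not faithful, it does not end in $v_Ip$, so (F4) blocks neither of them.
Hence, there are a state $q'$, an entry $e$ with first index $1-\varphi(q')$, and a transition $(t,c,t')$ such that
\begin{align*}
\occ(u_\alpha) \setminus \set{\alpha} &= W(q') \cup \set{p,e} \enspace ,\\
\occ(u_\beta) \setminus \set{\beta} &= W(t) \cup W(t') \cup \set{p,e_{\varphi(t),c}} \enspace .
\end{align*}
Let $i = \varphi(q')$.
The word $u_\beta$ meets both $K_0$ and $K_1$, while $u_\alpha$ does not meet $K_{1-i}$.
So $u_\alpha$ is a suffix of $u_\beta$.
It follows that $e = e_{\varphi(t),c}$, hence $\varphi(t) = 1-i$ and $\varphi(t') = i$.
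Moreover, $W(q') \subseteq \occ(u_\beta) \cap K_i = W(t')$, so $q' = t'$ by~\eqref{eq:codes}.

The vertices of $W(t)$ occur in $u_\beta$ before $u_\alpha$ begins, and thus before an occurrence of $e$.
Every path from $K$ to an option passes through $p$.
Therefore, we can write $\pi = \pi' w z p$, where $\pi'$ ends in $p$, $w \in O^+$, $z \in K^+$, and $pwzp$ is a suffix of $u_\beta$.
The first vertex of $w$ is the target of the latest move of Player~$0$.
It lies in $\set{e,\beta}$ and differs from $\beta$, so it is $e$.
As $w$ is nonincreasing and $\beta > e$, the word $w$ is a repetition of $e$.
By assumption, $\pi'$ is faithful and ends in a state $q$ at which $e$ is legal.
In particular, $\varphi(q) = 1-i$.

We now show $\occ(z) = W(t')$.
The witness $u_\alpha$ contains $e$ and hence all of $z$.
It does not contain the penultimate position of $\pi'$, which holds a vertex of $W(q) \subseteq K_{1-i}$.
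Thus, $\occ(z) = \occ(u_\alpha) \cap K = W(t')$.

Finally, we show $t = q$.
No vertex of $W(t)$ occurs in $pwzp$, so $u_\beta$ contains the penultimate position of $\pi'$.
If $q = q_I$, then this position holds $v_I$, so $v_I \in \occ(u_\beta) \cap K_{1-i} = W(t)$ and $t = q_I$.
Otherwise, $\pi'$ ends in $e'z'p$, where $\occ(z') = W(q)$ and $e'$ is an entry with first index $i$.
Since $e' \neq e$, the witness $u_\beta$ begins after this occurrence of $e'$.
This yields $W(t) \subseteq W(q)$, and $t = q$ by~\eqref{eq:codes}.

Hence, $wzp$ extends the faithful prefix $\pi'$ by the transition $(q,c,t')$.
So $\pi$ is faithful, a contradiction.
\qed
\end{proof}

These two lemmas allow us to translate strategies in both directions.

\begin{proof}[of Theorem~\ref{thm:embedding}]
We normalize $\lgame$ and construct $\game_b$ as above.
It has at most $N + 6\ell + 20$ vertices, and $\fam$ can be listed in polynomial time.
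By Lemma~\ref{lem:blocking}, we have to show that Player~$0$ wins $\lgame$ if and only if she has a cautious strategy.

Let $\sigma$ be a winning strategy for her in $\lgame$.
After a faithful prefix, she moves to the entry for the bit that $\sigma$ prescribes for the represented prefix, or to $g$ if that prefix ends in a test.
After every other prefix ending in $p$, she moves to an unblocked alarm.
By induction, all represented prefixes are consistent with $\sigma$, and the assumption of Lemma~\ref{lem:unfaithful} always holds.
Hence, the required alarm exists, and her other moves are unblocked by Lemma~\ref{lem:faithful}.

Conversely, let $\sigma$ be cautious.
While playing $\lgame$, she maintains a faithful prefix that is consistent with $\sigma$ and represents the current play prefix, beginning with $v_Ip$.
At a state that is not a test, Lemma~\ref{lem:faithful} shows that $\sigma$ moves to a legal entry $e$.
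She picks the corresponding bit.
When Player~$1$ picks $q'$, she appends $e$, an enumeration of $W(q')$, and $p$.
At a test, $\sigma$ can only move to the gate, so she wins the test by Lemma~\ref{lem:faithful}.
Thus, she never loses.

It remains to bound the optimal cost.
In $\game_0$, each member of $\fam_1$ contains both $p$ and a vertex from which $p$ is unreachable, so its score never exceeds one.
In $\game_1$, each member of $\fam_1$ contains $p$ and omits some option.
So Player~$0$ wins the qualitative game by choosing the options in cyclic order, and Proposition~\ref{prop:cap} applies.
\qed
\end{proof}

\begin{remark}
Neider et al.~\cite{NRZ} admit only strongly connected sets in $\fam_1$.
The game $\game_1$ satisfies this restriction.
The game $\game_0$ does not, and relies on the unrestricted definition of~\cite{FZ,Weinert}.
\end{remark}

\section{Applications}
\label{sec:applications}

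We now obtain lower bounds by programming list games.
Although a test ends the play, the usual claim-and-challenge technique allows us to compare two items $x,y$ and continue afterwards.
A \emph{comparison} is an unlabeled state $q$ with
\[
\delta(q,0) = \set{q_{\mathrm{yes}}, t_{y,x}} \qquad \text{and} \qquad \delta(q,1) = \set{q_{\mathrm{no}}, t_{x,y}} \enspace ,
\]
where $t_{x,y}$ denotes a test with pair $(x,y)$.
The bit $0$ claims that $x$ precedes $y$, and the bit $1$ claims the opposite.
By moving to the test, Player~$1$ wins if the claim is false and loses if it is true.
When determining the winner, we may therefore regard $q$ as a branch that continues in $q_{\mathrm{yes}}$ if $x$ precedes $y$ and in $q_{\mathrm{no}}$ otherwise.

\subsection{Memory Requirements of Strategies and Reductions}

Our first application shows that the memory bound of Theorem~\ref{thm:upper} is optimal up to a factor of $2^{\bigo(n)}$.

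\begin{theorem}
\label{thm:memory}
Let $b \in \set{0,1}$.
For all sufficiently large $n$, there is a quantitative Muller game $\game$ with $n$ vertices, a single vertex of Player~$0$, and $|\fam_1| \leq n^{\bigo(1)}$ that has the following properties for some $N = n - \bigo(\log n)$.
\begin{enumerate}
\item Player~$0$ has a strategy of cost at most $b$, and every memory structure implementing such a strategy has at least $N!$ states.
\item If $\game \leq^{b'}_{\mem,f} \game'$ for some $b' > b$ and a vertex-ranked $\sup$-game $\game'$ with a safety or parity condition, then $\mem$ has at least $N!$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the following list game with $N$ items.
At its initial state $q^*$, only one bit is available.
Player~$1$ then chooses either an item, which is moved to the front, or a pair of items, which are compared.
Unless he moves to a test, the play returns to $q^*$.
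Player~$0$ wins by always making true claims.
The game has $\bigo(N^2)$ states, so the game $\game_b$ from Theorem~\ref{thm:embedding} has $N + \bigo(\log N)$ vertices.
We choose $N = n - \bigo(\log n)$ such that this number is at most $n$, and obtain $\game$ by padding with unreachable vertices of Player~$1$.

Let $\sigma$ be a strategy of cost at most $b$ that is implemented with fewer than $N!$ states.
It is cautious by Lemma~\ref{lem:blocking}.
In the normalized list game, Player~$1$ can reach $q^*$ with any list, passing only through states with a single available bit.
By Lemma~\ref{lem:faithful}, each of the $N!$ lists thus arises from a faithful prefix that ends in $q^*$ and is consistent with $\sigma$.
Two of these prefixes lead to the same memory state.

Let $x,y$ be items that the two lists order differently.
Player~$1$ extends both prefixes faithfully, and by the same word, to the comparison of $x$ and $y$.
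There, $\sigma$ makes the same claim in both cases, so one of the claims is false.
In that case, Player~$1$ faithfully continues to a test that he wins.
All options are then blocked by Lemma~\ref{lem:faithful}, which contradicts $\sigma$ being cautious.
This proves the first statement, and the second one follows from Proposition~\ref{prop:transfer}.
\qed
\end{proof}

\subsection{Complexity of the Threshold Problem}

A lower bound on memory does not exclude fast algorithms that avoid constructing a strategy.
We now exclude these as well.
The Strong Exponential Time Hypothesis (SETH)~\cite{IP} asserts that for every $\varepsilon > 0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $m$ variables cannot be decided in time $\bigo(2^{(1-\varepsilon)m})$.

\begin{theorem}
\label{thm:time}
Fix $b \in \set{0,1}$ and consider the $b$-threshold problem for quantitative Muller games with $n$ vertices.
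\begin{enumerate}
\item In list encoding, the problem is \exptime-complete.
\item There is a $\gamma > 0$ such that, in either encoding, it cannot be solved in time $\bigo((n!)^\gamma)$.
\item Assuming SETH, it cannot be solved in time $\bigo((n!)^{1-\varepsilon})$ for any $\varepsilon > 0$, in either encoding.
\end{enumerate}
The lower bounds hold even for games in which Player~$0$ owns a single vertex and the optimal cost is promised to be at most $b+1$.
\end{theorem}

For the proof, we have to store nearly $\log N!$ bits in a list of $N$ items.
A \emph{program} has $m$ Boolean variables, all initially zero, and finitely many locations, one of which is initial.
Each location either assigns a constant to a variable and proceeds to a fixed location, or branches on a variable, or lets a specified player choose between two locations, or is a \emph{target}.
Player~$1$ wins if a target is reached, and Player~$0$ wins otherwise.

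\begin{lemma}
\label{lem:programs}
Given a program with $m$ variables, one can construct in polynomial time a list game with the same winner and with $N$ items, where $N = \bigo(m/\log m)$ and $\log N! \leq m + o(m)$.
\end{lemma}

\begin{proof}
Let $N$ be minimal with $\sum_{i=1}^N \lfloor \log i \rfloor \geq m$.
Then $\log (N-1)! < m + N$, which implies both bounds.
We use the items $x_1,\dots,x_N$ and represent lists by inversion tables~\cite{Knuth}.
Let
\[
d_i = |\set{j < i \mid x_j \text{ precedes } x_i}| \in \set{0,\dots,i-1} \enspace .
\]
We store up to $\lfloor \log i \rfloor$ variables as the binary digits of $d_i$.
The initial list is $x_N,\dots,x_1$, in which all $d_i$ are zero.

A state of the list game holds the location of the program and a constant number of counters with values at most $N$, so there are polynomially many states.
Using these counters and comparisons, we can compute $d_i$ and the position of any item.
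Likewise, we can find the last item apart from two given ones, and the nearest item among $x_1,\dots,x_{i-1}$ on either side of $x_i$.
In particular, we can branch on variables.

We can also swap two items $x$ and $y$.
First compute their positions $h_x$ and $h_y$, counted from the front.
Then, for $h = N,\dots,1$, move one item to the front, namely $y$ if $h = h_x$, $x$ if $h = h_y$, and otherwise the currently last item other than $x$ and $y$.
Moved items precede all unmoved ones, so every item is moved exactly once, and the item moved in iteration $h$ ends up at position $h$.
The result is the old list with $x$ and $y$ exchanged.

To increment $d_i$ when $d_i < i-1$, swap $x_i$ with the nearest item among $x_1,\dots,x_{i-1}$ behind it.
This preserves the relative order of $x_1,\dots,x_{i-1}$ and hence all $d_k$ with $k < i$.
For $k > i$, it preserves the position of $x_k$ and the set of positions occupied by $x_1,\dots,x_{k-1}$, and hence $d_k$.
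Decrementing is symmetric.
An assignment is now carried out by computing the old and the desired value of the relevant $d_i$ and performing the appropriate number of increments or decrements.

Choices of Player~$0$ become choices of bits, and choices of Player~$1$ become choices of successors.
A target becomes a state that is not a test and has no available bit.
Situations that arise only after a false claim are completed arbitrarily.
As long as all claims are true and unchallenged, each step of the program is simulated correctly by finitely many transitions.
So the winner is preserved.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
Consider programs with $m$ variables and $m^{\bigo(1)}$ locations.
Lemma~\ref{lem:programs} and Theorem~\ref{thm:embedding} translate them in polynomial time into instances of the $b$-threshold problem that are in list encoding, satisfy the stated restrictions, and have $n = N + \bigo(\log m)$ vertices.
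We obtain
\begin{equation}
\label{eq:size}
n = o(m) \qquad \text{and} \qquad \log n! \leq \log N! + (n-N)\log n \leq m + o(m) \enspace .
\end{equation}
In particular, the table encoding can be produced in time $2^{o(m)}$.

1) Membership follows from Theorem~\ref{thm:upper}.
For hardness, we use the theorem of Chandra, Kozen, and Stockmeyer~\cite{CKS} that deterministic time $2^{\bigo(s(k))}$ equals alternating space $\bigo(s(k))$ for $s(k) \geq \log k$.
A fixed alternating machine with polynomial space bound $s(k) \geq k$ and an input of length $k$ yield a program with $\Theta(s(k))$ variables and polynomially many locations.
The variables hold the work tape, the locations hold the state and the head positions, and the input is hardwired.
Player~$1$ resolves existential choices and Player~$0$ resolves universal ones.
Accepting states become targets and rejecting states become idle loops.
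Then Player~$0$ wins if and only if the input is not accepted.
As \exptime{} is closed under complement, hardness follows.

2) By the time hierarchy theorem, some language is decidable by a multitape Turing machine in time $\bigo(4^k)$, but not in time $\bigo(2^k)$.
As in the first part, its inputs of length $k$ translate into programs with $m = ck$ variables, for a constant $c$.
Let $\kappa$ be a constant such that Turing machines simulate time $t$ of random access machines in time $\bigo(t^\kappa)$, and let $\gamma = 1/(2c\kappa)$.
By~\eqref{eq:size}, an algorithm with running time $\bigo((n!)^\gamma)$ would yield a Turing machine that decides the language in time $2^{k/2 + o(k)}$, a contradiction.

3) Fix $k$ and consider a $k$-CNF formula with $m$ variables and, without loss of generality, $\bigo(m^k)$ clauses.
We build a program in which Player~$1$ chooses the values of all variables, after which the clauses are evaluated.
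It reaches a target if all clauses are satisfied and idles otherwise.
So Player~$1$ wins if and only if the formula is satisfiable.
By~\eqref{eq:size}, an algorithm with running time $\bigo((n!)^{1-\varepsilon})$, where $0 < \varepsilon < 1$, would decide this in time $2^{(1-\varepsilon)m + o(m)}$ for every $k$, contradicting SETH.
\qed
\end{proof}

Whether the threshold problem is \exptime-complete thus turns out to depend on the encoding.

\begin{corollary}
Fix $b \in \set{0,1}$.
In table encoding, the $b$-threshold problem for inputs of length $S$ can be solved in time $S^{\bigo(\log\log S)}$, but not in time $S^{o(\log\log S)}$.
It is neither solvable in polynomial time nor \exptime-hard under polynomial-time reductions.
\end{corollary}

\begin{proof}
We have $S = \Theta(2^n)$ and thus $n! = S^{(1+o(1))\log\log S}$.
The time bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:time}.
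If the problem were \exptime-hard, then all of \exptime{} would be decidable in quasi-polynomial time, contradicting the time hierarchy theorem.
\qed
\end{proof}

\section{Conclusion}

We have reduced quantitative Muller games to vertex-ranked safety games with $(n!)^{1+o(1)}$ memory states, and we have shown that neither such reductions nor optimal strategies admit a smaller exponent.
Assuming SETH, the same holds for the running time of the resulting algorithm.
For games in list encoding, the threshold problem is now classified for every bound: it is \exptime-complete for the bounds zero and one, and it is solvable in polynomial time for all others by earlier work~\cite{FZ,Horn,LKTX}.

Two questions remain.
First, our memory bounds differ by a factor of $4^{n+o(n)}$.
Strategies of cost zero need only the order of the latest visits, and hence $\bigo(n!)$ states, but we do not know whether strategies of cost one need an additional exponential factor.
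Second, our \exptime-hardness proof lists the winning sets of Player~$1$.
It does not determine the complexity of the threshold problem if those of Player~$0$ are listed instead.

\end{document}
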